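# An Exponential Lower Bound for Following Any Hotta–Yoshise Smoothing Trajectory of a Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictor-corrector smoothing method of Hotta and Yoshise follows the trajectory $\Phi(\mu,x,y)=-\mu h$, where $\Phi$ is the CHKS function and the user chooses the vector $h\ge e$. We show that no choice of $h$ makes this approach polynomial. We construct positive definite LCPs of order $n$ and polynomial bit size with the following property. For every $h\ge e$, every polygonal path that stays in the neighborhood $\|\Phi+\mu h\|\le3\mu$ and leads from $\mu\ge1$ to $\mu\le1/\|h\|_1$ has $2^{\Omega(n)}$ segments. The problem is fixed before the trajectory, the starting point, the directions and the step sizes are chosen. Lemke's path behaves differently: every nondegenerate positive definite LCP has a covering vector whose path has at most $n+1$ linear pieces.

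## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem is

$$\text{LCP}(M,q):\quad\text{find }(x,y)\ge0\ \text{ with }\ y=Mx+q,\quad x_iy_i=0\ \ (i=1,\dots,n).$$

All our examples satisfy the usual hypothesis.

**Assumption 1.1** *The matrix $M$ is positive semidefinite, and $y=Mx+q$ holds for some $(x,y)>0$.*

Smoothing methods replace the sign and complementarity conditions by smooth equations. A common choice is the Chen–Harker–Kanzow–Smale (CHKS) function $\Phi(\mu,x,y)$, with components

$$\phi(\mu,x_i,y_i)=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2}.$$

Under Assumption 1.1, each vector $h\ge e$ defines a trajectory

$$y=Mx+q,\qquad \Phi(\mu,x,y)=-\mu h\qquad(\mu>0),\tag{1}$$

which leads to the solution set [8]. Hotta and Yoshise [9] follow (1) in a narrow neighborhood. For $h=e$ they reach $\mu<\epsilon$ in $O(n\bar\gamma^4/\epsilon^4)$ Newton steps, where $\bar\gamma$ bounds the size of the iterates. This improves the bound in [7], and they raise the question of a polynomial-time method.

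One might try to reach this goal through better step sizes, higher-order predictors, or a better trajectory. The last possibility is the hardest to exclude. The vector $h$ has $n$ free components of unrestricted size, and an example tailored to one $h$ says nothing about another.

We exclude all three at once for methods that keep $h$ fixed and stay in the neighborhood $\|\Phi+\mu h\|\le 3\mu$. On one family of positive definite problems of polynomial bit size, and for every $h\ge e$, every continuous path in this neighborhood from $\mu\ge1$ to $\mu\le1/\|h\|_1$ crosses some hyperplane $2^{\Omega(n)}$ times (Theorem 4.4). The vector $h$ may be chosen with full knowledge of the solution. The constant in the exponent is very small, and we do not compute it.

The situation for $h=0$ is quite different. Then (1) is the central path, which can be followed in polynomially many steps [10]. Dai, Diao, Liu and Zhang [6] recently did this with a CHKS smoothing Newton method for symmetric cone programs, measuring proximity in a local norm. Burke and Xu [4] had earlier given bounds that depend on the conditioning of $M$. Counting the segments of a path in a neighborhood is an idea from the work of Allamigeon et al. [1, 2] on the central path. There, exponential lower bounds require numbers of exponential length.

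The closest earlier lower bounds concern pivoting. Murty [14] gave exponential examples for complementary pivot methods with a prescribed covering vector. Morris [12] and Savani and von Stengel [17] constructed examples in which all of finitely many complementary paths are long. Black [3] constructed linear programs on which every shadow path from a given vertex is long, without a bound on the size of the data. These results count pivots, and they do not apply to a method that may cut across a neighborhood. In fact, for nondegenerate positive definite problems, Lemke's path has few linear pieces for a suitable covering vector (Proposition 5.1). Our example therefore has to use the fact that (1) shifts both $x$ and $y$.

Section 2 describes the neighborhoods and the example. Section 3 contains preparatory results, and Section 4 proves the lower bound. Section 5 treats Lemke's path, and Section 6 states the limits of the result.

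We write $e$ for the vector of ones, $e_i$ for a unit vector, $\|\cdot\|$ for the Euclidean norm and $s^+=\max\{s,0\}$. Minima of vectors are taken componentwise. Positive definite matrices need not be symmetric. The constants in $O(\cdot)$ are absolute; in particular, they never depend on $h$.

## 2 The neighborhoods and the example

For $h\ge e$ and $w=(\mu,x,y)$, put $R(w)=\Phi(w)+\mu h$ and

$$\mathcal N(h,\alpha)=\{w:\ \mu>0,\ y=Mx+q,\ \|R(w)\|\le\alpha\mu\}.$$

The Newton directions of [9] are defined by

$$\Delta\mu=-(1-\sigma_\mu)\mu,\qquad \Delta y=M\Delta x,\qquad R'(w)\Delta w=-(1-\sigma_\phi)R(w),\tag{2}$$

where $\sigma_\mu,\sigma_\phi\in[0,1]$. The algorithm of [9] uses two kinds of steps, and its iterates stay in $\mathcal N(h,1)$.

- A *predictor step* lowers $\mu$ and leaves $(x,y)$ unchanged. The whole segment lies in $\mathcal N(h,1)$ [9, Lemma 4.1(i)].
- A *corrector step* moves along (2) with $\sigma_\mu=1$, $\sigma_\phi=0$ and a step size in $[0,1]$.

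We prove the lower bound in a larger set. Let $\mathcal W(h)$ consist of the points $(\mu,x,y)$ with $\mu>0$ and $y=Mx+q$ for which some $v\in\mathbb R^n$ satisfies

$$\|2v-\mu h\|\le3\mu,\qquad x+v\ge0,\qquad y+v\ge0,\qquad (x_i+v_i)(y_i+v_i)\le\mu^2\ \ \text{for all }i.\tag{3}$$

The example is built on the data

$$A=\begin{pmatrix}5&0&6&2\\6&5&0&1\\0&6&5&1\\2&2&2&1\end{pmatrix},\qquad P=\begin{pmatrix}9\\10\\10\\5\end{pmatrix}.$$

Proposition 3.3 will attach to $(A,P)$ a constant $\kappa\in(0,1)$ with $1/\kappa$ an integer.

**Example.** For a large integer $m$, put

$$L=2^{10}\kappa^{-3},\qquad a=\frac{\kappa}{4m},\qquad K=256,\qquad \delta=K^{-3m},\qquad\rho=\delta^2 .$$

The variables are indexed by $0$ and by the triples $(j,l,k)$ of integers with

$$1\le j\le3,\qquad |l|\le L^2,\qquad 1\le k\le2m .$$

Thus $n=1+6m(2L^2+1)=\Theta(m)$. The triples with a given $j$ form the *block* $B_j$, and those with a given $(j,l)$ form a *chain*. We write $\hat y$ for $y$ without its component $y_0$.

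Define the following affine functions of $y$:

$$Y_j=\sum_{i\in B_j}y_i\ \ (j\le3),\qquad Y_4=\rho y_0,\qquad S=Y_1+Y_2+Y_3,\qquad X=AY+P,$$

$$z_{jl1}=4a(LS-l),\qquad z_{jl,k+1}=8y_{jlk}-4z_{jlk}-2a.\tag{4}$$

Define $x=Gy+p$ by

$$\rho x_0=X_4,\qquad \rho^2x_{jlk}=X_j+\delta\left\{m(l^2-2lLS)+K^{-k}(y_{jlk}-z_{jlk})\right\}.\tag{5}$$

The $m$-th problem has $M=G^{-1}$ and $q=-G^{-1}p$. Hence $y=Mx+q$ is equivalent to (5).

**Remark.** The construction has three layers.

1. The vector $Y$ follows a trajectory of a four-dimensional problem. Whatever $h$ is, $S$ moves at some stage while one block is active. The cyclic part of $A$ resembles the matrices of Morris [13].
2. As $S$ moves, the term $m(l^2-2lLS)$ switches on many chains of that block in turn. One of them receives only a small share of $h$.
3. On that chain, (4) imitates the iteration of $z\mapsto4|z|-2a$. Iterated tent maps are a familiar source of oscillation; see, e.g., Telgarsky [18]. Here a large component of $h$ can disable one fold, but it cannot undo the others.

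## 3 Some preparatory results

**Proposition 3.1** *Let $h\ge e$.*

**(i)** $\mathcal N(h,3)\subset\mathcal W(h)$.

**(ii)** *Let $w^+=w+\theta\Delta w$, where $\theta\in[0,1]$ and $\Delta w$ solves (2). If $w,w^+\in\mathcal N(h,1)$ and $\mu^+\ge\mu/2$, then the segment $[w,w^+]$ lies in $\mathcal N(h,3)$.*

*Proof:* (i) For $v=-\Phi/2$, the numbers $x_i+v_i$ and $y_i+v_i$ are positive and have product $\mu^2$.

(ii) Let $w_\tau=(1-\tau)w+\tau w^+$. Each component of $R$ is concave, so

$$(1-\tau)R(w)+\tau R(w^+)\le R(w_\tau)\le\{1-\tau\theta(1-\sigma_\phi)\}R(w).$$

The norm of the middle term is at most the sum of the norms of the outer terms. This sum is at most $\mu_\tau+\mu\le3\mu_\tau$. ∎

For $V\in\mathbb R^4_+$, consider the equation

$$\Psi_V(Y):=\min\{AY+P+V_4e_4,\ Y+V\}=0.\tag{6}$$

It is an LCP with matrix $A$ in the unknown $Y+V$. The error bound below is standard [11].

**Proposition 3.2** *The matrix $A$ is positive definite. Equation (6) has a unique solution $Y^*(V)$, which is continuous and piecewise linear in $V$, with finitely many pieces. For all $Y$ and $V$,*

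$$\|Y-Y^*(V)\|=O(\|\Psi_V(Y)\|).$$

*Proof:* With $S=Y_1+Y_2+Y_3$,

$$Y^TAY=Y_1^2+2Y_2^2+2Y_3^2+(Y_1+Y_4/2)^2+3(S+Y_4/2)^2 .$$

So $A$ is positive definite, and the statements on $Y^*$ hold for every LCP with such a matrix [5].

Put $r=\Psi_V(Y)$ and $E=Y-Y^*(V)$. Subtracting $r$ from both arguments of the minimum gives a nonnegative complementary pair. Comparing it with the solution yields $(E-r)^T(AE-r)\le0$. Hence $E^TAE\le(1+\|A\|)\|r\|\|E\|$. ∎

Let $\Sigma=\{H\in\mathbb R^4_+:e^TH=1\}$ and $S^*=Y_1^*+Y_2^*+Y_3^*$. The next result is the reason why no choice of $h$ escapes.

**Proposition 3.3** *There is a constant $\kappa\in(0,1)$, with $1/\kappa$ an integer, such that the following holds. For every $H\in\Sigma$ there are $j\in\{1,2,3\}$ and $1\le t_1<t_2\le1/\kappa$ with*

$$|S^*(t_2H)-S^*(t_1H)|\ge\kappa,$$

$$Y_j^*(tH)+tH_j\ge\kappa\quad\text{and}\quad|S^*(tH)|\le1/\kappa\qquad(t_1\le t\le t_2).$$

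*Proof:* Fix $H$. Put $U=-Y^*(tH)$, $X=P-AU$, $s=U_1+U_2+U_3$ and $\omega=(2s-5)^+$. The last equation of (6) says that $U_4=tH_4-\omega$.

Read the indices $j\le 3$ modulo 3, and let $b=(2,1,1)$. The other equations of (6) become

$$X_j=11-5U_j-6U_{j-1}-b_j(1-\omega+tH_4),\qquad\min\{X_j,\ tH_j-U_j\}=0.\tag{7}$$

Summing gives

$$0\le X_1+X_2+X_3=F(s)-4tH_4,\qquad F(s):=29-11s+4(2s-5)^+.\tag{8}$$

The function $F$ is strictly decreasing, and $F(3)=0$. Thus $s\le3$ and $0\le\omega\le1$.

Call $j$ *active* if $U_j<tH_j$. An active index has $X_j=0$. For $t\le1$ the solution is $U=tH$, so no index is active. In the interior of a linear piece of $U$, an index is active either everywhere or nowhere. Dots denote derivatives in $t$.

We claim that *on some linear piece, an index is active and $\dot s\neq0$.*

If $H_4>0$, then (8) gives $s\to-\infty$. On the last piece we then have $\dot s<0$. Some $U_j$ tends to $-\infty$, and this index is active.

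Now let $H_4=0$, and suppose that the claim fails. On every piece with an active index, $s$ and $\omega$ are constant, so

$$\dot X_j=-5\dot U_j-6\dot U_{j-1},\qquad\dot X_1+\dot X_2+\dot X_3=0.\tag{9}$$

The cyclic system in (9) is nonsingular. The last piece has an active index, since otherwise $s=t$ would be unbounded. On that piece all $\dot X_j\ge0$, so (9) gives $\dot U=0$.

Let $t^*\geq1$ be the first time from which $U$ is constant. If $H_j>0$, then $j$ is active for all $t>t^*$. Hence

$$H_j>0\ \Longrightarrow\ X_j(t^*)=0.\tag{10}$$

Consider the piece that ends at $t^*$. On it $\dot U\ne0$.

*Case 1: this piece has an active index.* By (9), some $\dot X_j$ is positive. Then $j$ is inactive and $X_j(t^*)>0$, so $\dot U_j=H_j=0$ by (10). Now (9) gives $\dot U_{j-1}<0$, and $\dot s=0$ gives $\dot U_{j+1}=-\dot U_{j-1}$. Therefore $\dot X_{j-1}=\dot U_{j-1}\ne0$. So $j-1$ is inactive and $\dot U_{j-1}=H_{j-1}\ge0$, a contradiction.

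*Case 2: this piece has no active index.* At $t^*$ we have $U_j=t^*H_j\ge0$ for $j\le3$. Suppose that one of these numbers is zero. Then $U_{j-1}=0<U_j$ for some $j$. From $X_j=0$ and $X_{j+1}\ge0$ we get

$$5U_j\ge11-2(1-\omega),\qquad6U_j\le11-(1-\omega).$$

These inequalities imply $11\le7(1-\omega)$, which is false.

Hence $X_1=X_2=X_3=0$ by (10). Then (8) gives $s=3$ and $\omega=1$, and (7) gives $U_1=U_2=U_3=1$. So $H=(\frac13,\frac13,\frac13,0)$. But for this $H$ and for $t$ slightly larger than $27/11$, the solution of (7) is

$$U_1=\frac{9-2t}5<\frac t3,\qquad U_2=U_3=\frac t3,\qquad\omega=0 .$$

Indeed, here $s<5/2$, $X_1=0$, and $X_2,X_3$ are close to 1. Index 1 is active and $\dot s=4/15$, again a contradiction. The claim is proved.

Thus each $H$ has an index $j$ that is active on a compact interval $[t_1,t_2]\subset(1,\infty)$ with $S^*(t_1H)\ne S^*(t_2H)$. By continuity, the same $j,t_1,t_2$ work with a uniform margin on a neighborhood of $H$. Finitely many such neighborhoods cover $\Sigma$, and this gives $\kappa$. ∎

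Solving the recursion (4) gives, for every chain,

$$|z_{jlk}|=O\big(4^k(1+\|\hat y\|_1)\big),\qquad K^{-k}|y_{jlk}-z_{jlk}|=O(1+\|\hat y\|_1).\tag{11}$$

**Proposition 3.4** *For large $m$, the matrix $M$ of the example exists and is positive definite, and Assumption 1.1 holds. The data $(M,q)$ are rational, with bit size polynomial in $n$.*

*Proof:* On a fixed chain, the linear part of $z_k$ is

$$4aL(-4)^{k-1}S-2\sum_{i<k}(-4)^{k-i}y_i .$$

Put $g_k=16^{-k}y_k$. The terms of $\sum_kK^{-k}y_k(y_k-z_k)$ that are quadratic in $y$ and do not contain $S$ add up to

$$\sum_kg_k^2+2\sum_{i<k}(-1/4)^{k-i}g_ig_k\ \ge\ \frac13\sum_kg_k^2 .$$

The remaining quadratic terms coming from the braces in (5) have the form $O(m)\,S\,y_{jlk}$. Hence, for an absolute constant $\lambda>0$,

$$\rho^2y^TGy\ \ge\ \lambda\|Y\|^2-O(\delta m^{3/2})\|Y\|\|\hat y\|+\tfrac13\delta K^{-2m}\|\hat y\|^2 .$$

Since $\delta m^3K^{2m}\to0$, the right side is positive for $y\ne0$. So $G$ and $G^{-1}$ are positive definite.

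At $y=e/n$ we have $X\ge P$. By (5) and (11), all components of $x$ then lie between $1$ and $2^{O(n)}$, so this is an interior point. Finally, the entries of $G$ and $p$ are rationals with $O(m)$ bits. ∎

## 4 The lower bound

Fix $h\ge e$ and put

$$\bar h=\rho h_0+\sum_{i\ne0}h_i,\qquad H_j=\frac1{\bar h}\sum_{i\in B_j}h_i\ \ (j\le3),\qquad H_4=\frac{\rho h_0}{\bar h},\qquad\nu_i=\frac{4h_i}{\kappa\bar h}\ \ (i\ne0).$$

Then $H\in\Sigma$. To a point of $\mathcal W(h)$ we attach its *time* $t=\mu\bar h/2$ and any vector $v$ satisfying (3). We write $x'=x+v$ and $y'=y+v$.

We have $\bar h\ge n-1\ge12L^2m$ and $|v_i-\mu h_i/2|\le3\mu/2$. Therefore every point with $t\le1/\kappa$ satisfies

$$\mu\le\frac a{16},\qquad v_i\ge-\mu,\qquad|v_i|\le\nu_i\quad(i\ne0),\qquad\sum_{i\ne0}\nu_i\le\frac4\kappa.\tag{12}$$

The numbers $\nu_i$ do not depend on the point. By (3), we also have

$$0\le\min\{\rho x_0',\rho y_0'\}\le\rho\mu,\qquad0\le\min\{\rho^2x_i',y_i'\}\le\rho\mu\quad(i\ne0).\tag{13}$$

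In the rest of this section, $m$ exceeds a sufficiently large absolute constant.

**Lemma 4.1** *At every point of $\mathcal W(h)$ with $t\le1/\kappa$, we have $\|\hat y\|_1=O(1)$ and $\|x\|_\infty>2^m$. Moreover,*

$$Y=Y^*(tH)+O(m^{-1/2}),\qquad\sum_{i\in B_j}y_i'=Y_j^*(tH)+tH_j+O(m^{-1/2})\quad(j\le3).$$

*Proof:* Since $\mu=O(1/m)$ and $n=O(m)$, (3) gives

$$\sum_{i\in B_j}y_i'=Y_j+tH_j+O(m^{-1/2}),\qquad\rho v_0=tH_4+O(\rho).\tag{14}$$

From $y'\ge0$ and (12) we get $\|\hat y\|_1\le S+8/\kappa$. By (5) and (11),

$$\rho^2x_i'=X_j+O\big(\delta m(1+\|Y\|)\big)\qquad(i\in B_j).$$

Both $\rho^2x_i'$ and the sum in (14) are nonnegative. By (13), either some $i\in B_j$ has $\rho^2x'_i\le\rho\mu$, or that sum is at most $n\rho\mu$. In both cases,

$$\min\{X_j,\ Y_j+tH_j\}=O\big(m^{-1/2}(1+\|Y\|)\big).$$

The fourth component of $\Psi_{tH}(Y)$ is $O(\rho)$, by (13) and (14). Proposition 3.2 now gives

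$$\|Y-Y^*(tH)\|=O\big(m^{-1/2}(1+\|Y\|)\big).$$

Since $Y^*(tH)=O(1)$, it follows that $Y=O(1)$. This proves all assertions except the one on $x$. For that one, (5) and (11) give

$$\rho^2(x_{1,1,1}+x_{1,-1,1}-2x_{1,0,1})=\delta(2m+O(1)),$$

and $\delta/\rho^2=K^{9m}$. ∎

We say that a point of $\mathcal W(h)$ *selects* the chain $(j,l)$ if

$$t\le1/\kappa,\qquad Y_j^*(tH)+tH_j\ge\kappa,\qquad|LS-l|\le1/4 .$$

For this chain we omit the subscripts $j,l$ and put

$$c_k=K^k\{X_j/\delta+m(l^2-2lLS)\},\qquad\eta=a/100 .$$

Then (5) reads $\rho^2x_k=\delta K^{-k}(c_k+y_k-z_k)$.

**Lemma 4.2** *At a point that selects the chain $(j,l)$, the following hold.*

**(i)** $\sum_{k=1}^{2m}(y_k+v_k)\ge\kappa/2$.

**(ii)** $|y_k-\max\{z_k-c_k,-v_k\}|\le\eta$ *for $k\le2m$.*

**(iii)** $c_k\ge-\eta$ *for $k\le m$.*

*Proof:* (i) For $l'\ne l$ we have $(l'-LS)^2-(l-LS)^2\ge1/2$. By (5), (11) and Lemma 4.1,

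$$\rho^2x'_{jl'k}\ \ge\ \rho^2x'_{jl1}+\delta(m/2-O(1))\ >\ \rho\mu .$$

So $y'_{jl'k}\le\rho\mu$ by (13). The other chains of $B_j$ thus contribute at most $n\rho\mu$ to $\sum_{i\in B_j}y_i'$. By Lemma 4.1, this sum is at least $\kappa-O(m^{-1/2})$.

(ii) Multiply $\rho^2x_k'$ in (13) by $K^k/\delta$, which lies between $1$ and $K^{5m}$. Since $\rho=K^{-6m}$ and $v_k=O(1)$, we obtain

$$\min\{c_k+y_k-z_k,\ y_k+v_k\}=O(K^{-m}).$$

The left side equals $y_k-\max\{z_k-c_k,-v_k\}$.

(iii) By (ii) and (11), $c_{2m}\ge z_{2m}-y_{2m}-\eta\ge-O(16^m)$. For $k\le m$ it follows that $c_k=K^{k-2m}c_{2m}\ge-O(16^{-m})$. ∎

**Lemma 4.3** *Suppose that a point selects a chain with $\sum_{i=1}^{2m}\nu_i\le\kappa/128$. Let $k\le m$ and $|z_1|,\dots,|z_k|\le a$.*

**(i)** *If $z_k=a$, then $z_{k+1}>a$.*

**(ii)** *If $z_k=0$, then $z_{k+1}<-a$.*

**(iii)** *If $z_k=-a$ and $\nu_k\le a/16$, then $z_{k+1}>a$.*

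*Proof:* We first show that $c_k\le a/16$. Suppose not. Then all $c_i$ are positive, and $a<16c_i$ for $i\ge k$. Lemma 4.2(ii) and (12) give

$$z_i-c_i-\eta\le y_i\le\max\{z_i,\mu\}+\eta .$$

Since $z_{i+1}=4(2y_i-z_i)-2a$ and $8\mu+8\eta\le a$, it follows that

$$|z_{i+1}|\le4|z_i|+8c_i+3a .$$

If $i\ge k$ and $|z_i|\le16c_i$, this yields $|z_{i+1}|\le120c_i\le c_{i+1}$. We have $|z_k|\le a<16c_k$, so induction gives $z_i\le c_i$ for all $k<i\le 2m$.

By Lemma 4.2(ii), $y_i+v_i$ is then at most $\nu_i+\eta$ for $i>k$, and at most $a+\nu_i+\eta$ for $i\le k$. Hence

$$\sum_i(y_i+v_i)\le ma+\frac\kappa{128}+2m\eta=\frac\kappa4+\frac\kappa{128}+\frac\kappa{200}<\frac\kappa2 .$$

This contradicts Lemma 4.2(i).

So $-\eta\le c_k\le a/16$. In the three cases, Lemma 4.2(ii) and (12) give respectively

$$y_k\ge\frac{15a}{16}-\eta,\qquad y_k\le\frac a{16}+\eta,\qquad y_k\ge-\frac a{16}-\eta .$$

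Substitute these into (4). We obtain $z_{k+1}\ge\frac32a-8\eta$ in cases (i) and (iii), and $z_{k+1}\le-\frac32a+8\eta$ in case (ii). ∎

We can now prove the main theorem.

**Theorem 4.4** *For all sufficiently large $m$, the $m$-th problem of Section 2, which has order $n=\Theta(m)$, has the following property. Let $h\ge e$ be arbitrary. Consider any continuous path in $\mathcal W(h)$, for instance one in $\mathcal N(h,3)$, such that*

- *its first point satisfies $\mu\ge1$ or $\|x\|_\infty\le2^m$, and*
- *its last point satisfies $\mu\le1/\|h\|_1$.*

**(i)** *There are an affine function $f$ of $y$ and at least $2^{m/2}$ disjoint parameter intervals such that $f$ has strictly opposite signs at the two ends of each interval.*

**(ii)** *If the $y$-component of the path consists of $N$ polynomial or rational arcs of degree at most $D\geq 1$, then $N\ge2^{m/2}/D$. Arcs on which $y$ is constant need not be counted.*

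*Proof:* (i) The first point has $t\ge1/\kappa$. This follows from $\bar h\ge n-1$ if $\mu\ge1$, and from Lemma 4.1 if $\|x\|_\infty\le2^m$. The last point has $t\le1/2$.

Take $j,t_1,t_2$ from Proposition 3.3. Some subpath runs from $t=t_2$ to $t=t_1$ and keeps $t\in[t_1,t_2]$. By Lemma 4.1, the values of $S$ on this subpath cover an interval of length $3\kappa/4$ inside $[-2/\kappa,2/\kappa]$. Therefore $LS$ covers $[l-\frac14,l+\frac14]$ for at least $\kappa L/2$ integers $l$ with $|l|\le L^2$.

By (12), one of the corresponding chains $(j,l)$ satisfies

$$\sum_k\nu_k\le\frac{8}{\kappa^2L}=\frac\kappa{128}=\frac{am}{32}.$$

Fix this chain. At least $m/2$ of the indices $k\le m$ have $\nu_k\le a/16$.

Define a *$k$-passage* to be a compact parameter interval of the subpath on which $|z_1|,\dots,|z_k|\le a$, and at whose ends $z_k$ takes the two values $a$ and $-a$. Since $z_1=4a(LS-l)$, a 1-passage exists. Every point of a passage selects the chain $(j,l)$.

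Consider a $k$-passage with $k\le m$, and choose a point in it at which $z_k=0$. By Lemma 4.3(i) and (ii), there is a $(k+1)$-passage strictly between this point and the end where $z_k=a$. If $\nu_k\le a/16$, then Lemma 4.3(iii) gives a second one on the other side.

The number of disjoint passages therefore never decreases with $k$, and it doubles at least $m/2$ times. So there are at least $2^{m/2}$ disjoint $(m+1)$-passages. Take $f=z_{m+1}$.

(ii) Take the first zero of $f$ in each of these intervals. Assign it to the arc that contains the parameter values just before it. On that arc $f$ does not vanish identically, so it has at most $D$ zeros there. ∎

**Corollary 4.5** *On the problems of Theorem 4.4, the following hold.*

**(i)** *Let $h\ge e$ and $\epsilon\le1/\|h\|_1$. Start at any point of $\mathcal N(h,1)$ with $\mu^0\ge1$ or $\|x^0\|_\infty\le2^m$. Consider a method whose iterates stay in $\mathcal N(h,1)$ and which uses, in any order, predictor steps of [9] and Newton steps (2) with $\theta\in[0,1]$ and $\mu^+\ge\mu/2$. It needs $2^{\Omega(n)}$ Newton steps to reach $\mu<\epsilon$. In particular, this holds for the algorithm of [9], with its own step size rule or with any line search on $[0,1]$ that does not increase $\|R\|$.*

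**(ii)** *For every $h>0$, the solution path of*

$$y=Mx+q,\qquad\min\{x,y\}=-\tau h\qquad(\tau\ge0)$$

*has $2^{\Omega(n)}$ linear pieces.*

*Proof:* (i) Join consecutive iterates by segments. By Proposition 3.1, the resulting path lies in $\mathcal W(h)$. Only the Newton steps change $y$.

(ii) The system is an LCP with matrix $M$ in the unknown $x+\tau h$. Its solution is therefore unique, continuous and piecewise linear in $\tau$. Rescale $h$ so that $h\ge e$. Then (3) holds with $\mu=2\tau$ and $v=\tau h$. ∎

Suppose that $\mu^0\ge1$, $\mu^0\|h\|_1\le2^n$ and $\epsilon=1/\|h\|_1$. With the interior point of Proposition 3.4, formula (21) of [9] gives $\bar\gamma/\epsilon=2^{O(n)}$. The number of Newton steps in (i) is then at least $(\bar\gamma/\epsilon)^c$, for an absolute constant $c>0$. So the power of $\bar\gamma/\epsilon$ in [9] cannot be replaced by a polynomial in $n$ and $\log(\bar\gamma/\epsilon)$.

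## 5 A comparison with Lemke's path

Lemke's path with covering vector $d>0$ consists of the solutions of $\text{LCP}(M,q+td)$ for $t\ge0$. It differs from the path in Corollary 4.5(ii) by shifting only one of the two variables. Pang and Chandrasekaran [16] found covering vectors with short paths for special classes of matrices. We show that, if linear pieces are counted, such a vector exists for all nondegenerate positive definite problems.

Call $q$ *nondegenerate* if every solution $(x,y)$ of $y=Mx+q$ has at least $n$ nonzero components. We use Nash's theorem [15] in the following form: for every square matrix $\Gamma$ there are a probability vector $\pi$ and a number $\lambda$ such that $\Gamma\pi\le\lambda e$, with equality on the support of $\pi$.

**Proposition 5.1** *Let $M$ be positive definite and $q$ nondegenerate. There is $d>0$ such that the solution $x(t)$ of $\mathrm{LCP}(M,q+td)$, $t\ge0$, has at most $n+1$ linear pieces.*

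*Proof:* We use induction on $n$, the case $n=0$ being trivial. For a proper subset $I$ of the indices, $(M_{II},q_I)$ satisfies the hypotheses. Let $d_I$ and $x_I(\cdot)$ be the vector and the path given by induction. The path is Lipschitz continuous on $[0,\infty)$. Let $J$ denote the complement of $I$, and let $(x^*,y^*)$ solve $\text{LCP}(M,q)$.

Suppose first that $x^*$ has a zero component, and let $I$ be its support. If $d_J$ is large enough, then

$$y_J^*+td_J+M_{JI}\big(x_I(t)-x_I(0)\big)\ge0\qquad(t\ge0).$$

So $x_I(t)$, extended by zeros, is the path for $d=(d_J,d_I)$.

Now let $x^*>0$, so that $q=-Mx^*$. Apply Nash's theorem to $\Gamma=\mathrm{diag}(x^*)^{-1}M^{-1}$. We have $\lambda\,\pi^Tx^*=\pi^TM^{-1}\pi>0$, so $\lambda>0$. Put $\bar d=\pi/\lambda$ and $\bar x=x^*-M^{-1}\bar d$, and let $J$ be the support of $\pi$. Then

$$\bar x\ge0,\qquad\bar x_J=0,\qquad M\bar x+q=-\bar d .$$

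Hence $x_I(0)=\bar x_I$, and nondegeneracy gives $\bar x_I>0$.

For small $\varepsilon>0$ we have $x_I(\varepsilon)>0$, and the vector $d_J:=-q_J-M_{JI}x_I(\varepsilon)$ is close to $\bar d_J>0$. Take $d=(d_J,\varepsilon d_I)$. The point $\tilde x=(0,x_I(\varepsilon))$ satisfies $M\tilde x+q+d=0$. So on $[0,1]$ the path is the segment from $x^*$ to $\tilde x$.

For $t\ge1$ the path is $(0,x_I(\varepsilon t))$. Indeed, its slack on $J$ equals

$$(t-1)d_J+M_{JI}\big(x_I(\varepsilon t)-x_I(\varepsilon)\big),$$

which is nonnegative for small $\varepsilon$. There are at most $|I|+2\le n+1$ pieces. ∎

Several variables may change status at one breakpoint, so the proposition does not bound the number of degenerate pivots. It does explain the design of $A$. With only the cyclic part of $A$, the equilibrium direction $(1,1,1)$ would stop all three blocks at the same moment. The fourth variable rules this out, as Case 2 in the proof of Proposition 3.3 shows.

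The contrast occurs on the same problems. Adding a vector with entries in $[0,1]$ to $p$ changes (5) only by terms that the error estimates of Section 4 absorb. A generic such change makes $q$ nondegenerate. The resulting problem has a Lemke path with at most $n+1$ pieces, while Theorem 4.4 holds for every $h\ge e$.

## 6 Concluding remarks

A method that stays close to one of the trajectories (1) with $h\ge e$, and moves along arcs of polynomially bounded degree, cannot be polynomial on monotone LCPs. This remains true if the method is told the solution and the best vector $h$.

The theorem does not cover methods that jump out of the neighborhood, change $h$ during the run, rescale the variables, or take $h=0$. Our matrices are neither symmetric nor skew-symmetric. We do not know whether the same lower bound holds within either class. The constant $\kappa$ comes from a compactness argument, and the best exponent in $2^{\Omega(n)}$ also remains open.
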